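# A short proof of the analytic convergence rate for the Gibbs sampler applied to the AR(1) plus noise model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a short, self-contained proof of the Pitt–Shephard bounds on the convergence rate of the single move Gibbs sampler for the Gaussian AR(1) plus noise model. The parameters are fixed, both variances are positive, the autoregressive coefficient satisfies $0<|\phi|\le 1$, and the $n\ge 2$ states are updated in time order. The proof writes down one eigenvector of the matrix describing a sweep. This gives both strict bounds at once and identifies the rate exactly, in terms of the root of a scalar equation. The only tools are the intermediate value theorem, the cosine addition formula and the triangle inequality.

KEYWORDS: Convergence rates; Gauss–Seidel iteration; Gibbs sampling; Markov chain Monte Carlo; Positive eigenvector; State space model.

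## 1 Introduction

The Gibbs sampler has been a basic tool of Bayesian computation since Geman and Geman (1984) and Gelfand and Smith (1990). Carlin, Polson and Stoffer (1992) applied it to state space models by redrawing one state at a time. This single move scheme is easy to program, but it mixes slowly when neighbouring states are strongly dependent. For a non-degenerate Gaussian target the loss can be measured. A deterministic sweep multiplies the expected deviation from the target mean by a fixed matrix $B$, and Roberts and Sahu (1997, Theorem 1) showed that the $L^2$ rate of convergence is the spectral radius $\rho(B)$.

Pitt and Shephard (1999, Theorem 1) gave upper and lower bounds on $\rho(B)$ for the AR(1) plus noise model, which meet as the length of the series grows. Their proof first passes to a tridiagonal matrix $A$, using the identity $\rho(B)=\rho(A)^2$ from Roberts and Sahu (1997, Theorem 5). It then finds the characteristic polynomial of $A$ from two auxiliary families of determinants, generating functions and Chebyshev polynomials. The largest root is located by a derivative calculation and a separate lemma on a ratio of sines. We know of no other published proof.

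The purpose of this paper is to show that all of these steps can be omitted. We work with $B$ itself, which has non-negative entries after a change of signs, and exhibit a positive eigenvector. A one-line inequality shows that its eigenvalue is the spectral radius.

The ingredients are classical. The matrix $B$ is that of the Gauss–Seidel iteration (see Goodman and Sokal (1989)). For the discrete Laplacian, Gauss–Seidel eigenvectors made of a geometric factor and a trigonometric factor go back to Frankel (1950). The same geometric factor underlies the work of Young (1954), where the identity $\rho(B)=\rho(A)^2$ originates. Fitting a frequency to the end conditions is familiar from the analysis of the AR(1) covariance matrix by Kac, Murdock and Szegő (1953); Fikioris and Mavrogordatos (2019, Lemma 2.3) record a close relative of our equation (4). Yueh and Cheng (2008) and Veerman, Hammond and Baldivieso (2018) study eigenvectors of tridiagonal matrices with perturbed end rows, and the class in the latter paper contains a scalar multiple of $A$. Our final inequality is the usual comparison with a positive vector, as in Collatz (1942). The contribution here is to combine these ideas into a single direct verification.

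In section 2 we describe the sampler, state the theorem and compare the argument with the alternatives. Section 3 concludes. The complete proof is in the Appendix.

## 2 Analytic convergence rate for the single move sampler

Let $n\ge2$ and consider

$$
\begin{aligned}
y_t&=\mu+\alpha_t+\varepsilon_t, & \varepsilon_t&\sim \mathrm{NID}(0,\sigma_\varepsilon^2), & t&=1,\dots,n,\\
\alpha_t&=\phi\alpha_{t-1}+\eta_t, & \eta_t&\sim \mathrm{NID}(0,\sigma_\eta^2), & t&=2,\dots,n,
\end{aligned}
$$

where $\alpha_1$ and the two noise sequences are mutually independent. If $|\phi|<1$ then $\alpha_1\sim \mathrm N\{0,\sigma_\eta^2/(1-\phi^2)\}$, and if $|\phi|=1$ then $\alpha_1$ has a flat prior. The parameters are known, and $q=\sigma_\eta^2/\sigma_\varepsilon^2$ denotes the signal to noise ratio.

Given $y$, the states are Gaussian with a precision matrix $Q$ satisfying

$$
\sigma_\eta^2\,x'Qx=q\sum_{t=1}^n x_t^2+(1-\phi^2)x_1^2+\sum_{t=2}^n(x_t-\phi x_{t-1})^2 .
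$$

Thus $\sigma_\eta^2Q$ is tridiagonal, with $-\phi$ next to the diagonal. Its diagonal entries are $1+q$ at the two ends and $1+\phi^2+q$ elsewhere. Define

$$
a=\frac{\phi}{1+\phi^2+q},\qquad b=\frac{\phi}{1+q},\qquad \delta=\frac{\phi^2}{1+q},\qquad\text{so that}\quad b=(1+\delta)a. \tag{1}
$$

The matrix $A=I-\operatorname{diag}(Q_{11}^{-1},\dots,Q_{nn}^{-1})Q$ has $A_{12}=A_{n,n-1}=b$ and $A_{t,t\pm1}=a$ for $1<t<n$, with zeros elsewhere. Let $L$ and $U$ be its strictly lower and strictly upper triangular parts, and put $B=(I-L)^{-1}U$. Then $z=Bx$ if and only if $z=Lz+Ux$, that is,

$$
z_1=bx_2,\qquad z_t=a(z_{t-1}+x_{t+1})\quad(1<t<n),\qquad z_n=bz_{n-1}. \tag{2}
$$

These equations describe a sweep which redraws $\alpha_1,\dots,\alpha_n$ in turn from their full conditional distributions. If $x$ is the deviation from the posterior mean before the sweep, then $z$ is the expected deviation after it.

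The following result is proved in the Appendix. Inequality (3) is Theorem 1 of Pitt and Shephard (1999).

**Theorem 1:** *Let $n\ge2$, $0<|\phi|\le1$ and $\sigma_\eta^2,\sigma_\varepsilon^2>0$. Then*

$$
4a^2\cos^2\left(\frac{\pi}{n+1}\right)<\rho(B)<4a^2. \tag{3}
$$

*More precisely, $\rho(B)=4a^2\cos^2\theta$, where $\theta$ is the unique solution in $0<\theta<\pi/(n+1)$ of*

$$
\cos\frac{(n+1)\theta}{2}=\delta\cos\frac{(n-3)\theta}{2}. \tag{4}
$$

The conditions $\phi\ne0$ and $n\ge2$ are implicit in the original statement. If either fails, the sampler produces independent draws, so the rate is zero and the strict lower bound cannot hold. From (3) we recover the limiting rate

$$
\lim_{n\to\infty}\rho(B)=\frac{4\phi^2}{(1+\phi^2+q)^2}<1 .
$$

The smallest cases provide a check. For $n=2$, equation (4) reduces to $2\cos\theta=1+\delta$, giving $\rho(B)=b^2$. For $n=3$ it reduces to $\cos2\theta=\delta$, giving $\rho(B)=2ab$. Both values also follow directly from (2). As a numerical example, take $\phi=0.98$, $q=0.1$ and $n=50$. Then $\theta\approx0.04162$ and $\rho(B)\approx0.90335$, while the bounds in (3) are approximately $0.90149$ and $0.90492$.

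Equation (4) is a factor of the characteristic equation which Pitt and Shephard derive from determinants. Their equation (12) is $f(\theta)=0$, where

$$
\begin{aligned}
f(\theta)&=\sin(n+1)\theta-2\delta\sin(n-1)\theta+\delta^2\sin(n-3)\theta\\
&=2\left\{\cos\frac{(n+1)\theta}{2}-\delta\cos\frac{(n-3)\theta}{2}\right\}
\left\{\sin\frac{(n+1)\theta}{2}-\delta\sin\frac{(n-3)\theta}{2}\right\}.
\end{aligned}
$$

(Their display has $a^2\delta$ in place of $\delta$. The slip is harmless, since their argument needs only that this coefficient lies between 0 and 1.) The signs of the first factor at $0$ and $\pi/(n+1)$ are evident, which is why we need no derivative and no lemma on sines.

One could also shorten the original proof by quoting more matrix theory. For $\phi>0$ we have $a<b<2a$, so $A$ lies entrywise between a tridiagonal Toeplitz matrix and a matrix whose rows all sum to $2a$. Then (3) follows from three results: the formula for the Toeplitz eigenvalues, the identity $\rho(B)=\rho(A)^2$, and the strict monotonicity of the Perron root of an irreducible non-negative matrix. Checking the Toeplitz eigenvector and one direction of the identity already takes the same computation as our passage to (5) and (6) below. In place of the other direction and the Perron–Frobenius theorem, we need only a sign change and the inequality (7). We also obtain the exact rate, which the entrywise comparison does not give.

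## 3 Conclusion

For the model and sampler of Theorem 1, the slowest mode of a sweep is a cosine multiplied by a geometric sequence. The two Pitt–Shephard bounds say that the frequency of this cosine lies strictly between $0$ and $\pi/(n+1)$. The upper bound comes from $\delta<1$ and the lower bound from $\delta>0$. Negative values of $\phi$, the unit root cases $|\phi|=1$ and all lengths $n\ge2$ are covered by the same argument.

## 4 Acknowledgments

The problem, most of the notation and the bounds (3) are due to Pitt and Shephard (1999). Our remarks on the details of their proof refer to the version dated 14 August 1997.

## 5 Appendix

The proof below uses only the definitions (1) and (2).

**Proof of Theorem 1:**

Multiplying each $x_t$ and $z_t$ in (2) by $(-1)^t$ reverses the signs of $a$ and $b$, so the matrices $B$ for $\phi$ and $-\phi$ are similar. We may therefore take $\phi>0$. Then (2) shows that $B$ has non-negative entries.

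By (1), $0<\delta<1$. At $\theta=0$ the left side of (4) exceeds the right. At $\theta=\pi/(n+1)$ the left side is zero and the right is positive, because $|n-3|<n+1$. Hence (4) has a solution $\theta$ strictly between these points. Fix any such solution and define the positive numbers

$$
\lambda=2a\cos\theta,\qquad v_t=\cos\left\{\left(t-\frac{n+1}{2}\right)\theta\right\},\quad t=0,\dots,n+1 .
$$

The addition formula gives $\lambda v_t=a(v_{t-1}+v_{t+1})$ for $1\le t\le n$, while (4) says that $v_0=\delta v_2$ and $v_{n+1}=\delta v_{n-1}$. Since $b=(1+\delta)a$,

$$
\lambda v_1=bv_2,\qquad \lambda v_t=a(v_{t-1}+v_{t+1})\quad(1<t<n),\qquad \lambda v_n=bv_{n-1}. \tag{5}
$$

Put $w_t=\lambda^tv_t>0$ for $1\le t\le n$, and multiply the $t$-th equation by $\lambda^{t+1}$:

$$
\lambda^2w_1=bw_2,\qquad \lambda^2w_t=a(\lambda^2w_{t-1}+w_{t+1})\quad(1<t<n),\qquad \lambda^2w_n=b\lambda^2w_{n-1}. \tag{6}
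$$

This is (2) with $x=w$ and $z=\lambda^2w$. Thus $Bw=\lambda^2w$.

Now let $Bx=\nu x$, where $\nu$ and $x\neq0$ may be complex. Scale $x$ so that $|x_t|\le w_t$ for all $t$, with equality at some $t=s$. As $B$ is non-negative,

$$
|\nu|\,w_s=|(Bx)_s|\le(Bw)_s=\lambda^2w_s . \tag{7}
$$

Hence $\rho(B)=\lambda^2=4a^2\cos^2\theta$. Since $\cos^2$ is strictly decreasing on $[0,\pi/(n+1)]$, this proves (3) and shows that $\theta$ is unique. ∎
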